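\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\poff}{\mathrm{P}_{\mathrm{diag}}^{\perp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\col}{col}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\title{{\Large\bf On the $\sin\Theta$ Theorem for Relaxed\\
Minimum Trace Factor Analysis}\\
\large\textsc{A Short Proof and a Necessary Correction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relaxed minimum trace factor analysis is a convex method for estimating a
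low rank matrix under heteroskedastic noise. The main theorem of Li and
Shkolnik bounds the error of the resulting subspace for every value of the
tuning parameter. We show by an explicit example that this theorem is false
when the parameter is much smaller than the off-diagonal noise. We then give
a short proof of a corrected theorem that covers every value of the parameter.
Once the parameter reaches the noise level, the corrected statement is the
original one, with the same constants. Below that level it carries an extra
factor, whose order cannot be improved. The proof works directly with the
optimality conditions, involves no algorithm, and also bounds the error of the
low rank matrix itself in spectral norm.
\end{abstract}

\section{Introduction}

Minimum trace factor analysis (MTFA) splits a covariance matrix into a
diagonal part and a positive semi-definite part of least trace. It originates
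with \cite{Led}, and its optimality conditions and exact recovery properties
were worked out in \cite{DRS,Sha,SCPW}. To accommodate sampling error, Li and
Shkolnik \cite{LS} replace the exact decomposition by a least squares fit.
For a symmetric $p\times p$ input $\hat\Sigma$ and a parameter $\tau>0$, their
estimator $(\hat L,\hat D)$ solves
\begin{equation}\label{eq:rmtfa}
\operatorname*{minimize}_{\mathscr L\succeq0,\ \mathscr D\text{ diagonal}}\quad
\tau\tr(\mathscr L)+\tfrac12\norm{\hat\Sigma-\mathscr L-\mathscr D}_F^2 .
\end{equation}

The input is modelled as $\hat\Sigma=L+D+W$, where $D$ is diagonal, $W$ is
symmetric and $L=U\Lambda U^\top$ has rank $r$. The $p\times r$ matrix $U$ has
orthonormal columns, and $\Lambda$ is diagonal with entries
$\lambda_1\ge\dots\ge\lambda_r>0$. We write $\norm{\cdot}$ for the Euclidean
and spectral norms, $e_i$ for the coordinate vectors, and $\poff$ for the map
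that sets the diagonal of a matrix to zero. Put
\[
\mu=\norm{U}_{2,\infty}=\max_i\norm{U^\top e_i},\qquad \eps=\norm{\poff(W)}.
\]
Let $\hat U$ hold $r$ leading eigenvectors of $\hat L$ and let $\hat U_\perp$
hold the others, so that $\norm{\sin\Theta(\hat U,U)}=\norm{\hat U_\perp^\top U}$.
The main result of \cite{LS}, Theorem 10 there, asserts for all $\tau>0$ that
\begin{equation}\label{eq:LS}
3\mu+\frac{2}{1-\varrho}\cdot\frac{\tau+\eps}{\lambda_r}<\varrho<1
\quad\Longrightarrow\quad
\norm{\sin\Theta(\hat U,U)}\le\frac{2}{1-\varrho}\cdot\frac{\tau+\eps}{\lambda_r}.
\end{equation}
Its appeal is that neither the rank nor the condition number of $L$ appears.

\subsection{Motivating example}

No proof of \eqref{eq:LS} for all $\tau$ is possible. When $\tau$ is small,
the program can fit the noise with a spurious factor that is concentrated on
one coordinate. Most of that factor then lies on the diagonal, where the least
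squares term does not see it, and it can outgrow the signal.

\begin{prop}\label{prop:example}
For every integer $k\ge25$ and every $\tau\in(0,1]$, there is a positive
definite input $\hat\Sigma=L+D+W$ with $p=2k^2+1$ and $r=1$ such that
\[
\mu=1/k,\qquad\lambda_r=k^3,\qquad k^2\le\eps\le2k^2,\qquad
\norm{\sin\Theta(\hat U,U)}=1 .
\]
\end{prop}

Take $\varrho=1/2$. Since $4(\tau+\eps)/\lambda_r\le9/k$ and $12/k<1/2$, the
hypothesis of \eqref{eq:LS} holds, and its conclusion would give $1\le9/k$.
Moreover, $\eps$ depends continuously on $\tau$ in the construction. Fixing
$k=25$ and varying $\tau$ shows that \eqref{eq:LS} fails at every ratio
$\eps/\tau\ge1250$.

\subsection{Contributions}

\begin{itemize}
\item {\bf A short proof.} We prove \eqref{eq:LS}, with its original
constants, whenever $\tau\ge\eps$. By the example, this restriction is
necessary up to an absolute constant. The only outside tools are the first
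order condition for a convex program, Weyl's inequality and the intermediate
value theorem.
\item {\bf A correct statement for every $\tau$.} For $\tau<\eps$, the same
proof gives \eqref{eq:LS} with $\mu$ and $\tau+\eps$ multiplied by
$3\sqrt{\eps/\tau}$. No factor of smaller order will do.
\item {\bf A bound on the whole matrix.} The subspace bound is deduced from a
bound on $\norm{\hat L-L}$, which needs no assumption on the size of the
eigenvalues of $L$.
\end{itemize}

\section{The Mathematical Program and its Properties}

Minimizing over $\mathscr D$ in \eqref{eq:rmtfa} removes the diagonal of the
residual. Hence $\hat L$ solves
\begin{equation}\label{eq:reduced}
\operatorname*{minimize}_{\mathscr L\succeq0}\quad
\tau\tr(\mathscr L)+\tfrac12\norm{\poff(\mathscr L-\hat\Sigma)}_F^2 .
\end{equation}
The next lemma holds everything we need to know about this program.

\begin{lmm}\label{lmm:kkt}
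Fix $\tau>0$. A matrix $\hat L\succeq0$ solves \eqref{eq:reduced} if and only if
\begin{equation}\label{eq:kkt}
Q:=\tau I+\poff(\hat L-\hat\Sigma)\quad\text{satisfies}\quad
Q\succeq0,\quad Q\hat L=0 .
\end{equation}
The solution exists, is unique, and is a continuous function of $\hat\Sigma$.
\end{lmm}

The price of a small tuning parameter is measured by
\begin{equation}\label{eq:gamma}
\gamma:=\begin{cases}1,&\tau\ge\eps,\\ 3\sqrt{\eps/\tau},&\tau<\eps.\end{cases}
\end{equation}

\begin{thm}[Spectral norm bound]\label{thm:norm}
If $\gamma\mu\le1/3$, then
\[
\norm{\hat L-L}\le\frac{2\gamma(\tau+\eps)}{\sqrt3-4\gamma\mu}.
\]
\end{thm}

\begin{thm}[$\sin\Theta$ Theorem]\label{thm:sin}
For every $\tau>0$,
\[
3\gamma\mu+\frac{2}{1-\varrho}\cdot\frac{\gamma(\tau+\eps)}{\lambda_r}<\varrho<1
\quad\Longrightarrow\quad
\norm{\sin\Theta(\hat U,U)}\le\frac{2}{1-\varrho}\cdot\frac{\gamma(\tau+\eps)}{\lambda_r}.
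\]
In particular, \eqref{eq:LS} holds as stated whenever $\tau\ge\eps$.
\end{thm}

The proofs are in Appendix \ref{app}, and the idea is as follows. The error
$H=\hat L-L$ is a difference of positive semi-definite matrices, so its
quadratic form has a known sign on the null space of each. The sign on
$\nul(\hat L)$ lets us bound $H$ by $N=H-Q$. Off the diagonal, $N$ is just the
noise. Its diagonal is bounded below by the sign on $\nul(L)$, and above by the
equation $Q\hat L=0$. These bounds show that $\norm H$ can never equal a certain
threshold. Scaling the input up from zero then shows that it lies below that
threshold.

\begin{remark}[Sharpness]
Theorem \ref{thm:sin} becomes false if $\gamma$ is replaced by $g(\eps/\tau)$
for a positive function with $g(t)=o(\sqrt t)$ as $t\to\infty$. Indeed, take
$\tau=1$ in Proposition \ref{prop:example} and let $k\to\infty$. Then
$g(\eps/\tau)=o(k)$, while $\mu$ and $(\tau+\eps)/\lambda_r$ are $O(1/k)$, so
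the theorem would force the error to zero. We leave two finer questions open:
the exact ratio $\eps/\tau\in[1,1250]$ at which the constants in \eqref{eq:LS}
first fail, and whether $\gamma$ must multiply $\mu$ as well as $\tau+\eps$.
\end{remark}

\section{Statistical Guarantees}

In applications $W$ is random and $\eps$ is controlled by a concentration
inequality. Setting $\tau$ equal to the resulting bound puts us in the case
$\gamma=1$ and costs only a constant factor in the rate.

\begin{cor}\label{cor:stat}
Let $L$ be fixed with $\mu\le1/3$, let $W$ be random, and suppose that
$\mathrm{Pr}(\eps>\tau)\le\delta$. Then
$\mathrm{E}\norm{\sin\Theta(\hat U,U)}\le21\,\tau/\lambda_r+\delta$.
\end{cor}

The alternative of sending $\tau$ to zero, suggested in \cite{LS}, has no
guarantee of the form \eqref{eq:LS}. Proposition \ref{prop:example} is a worst
case statement, however, and does not rule out good behaviour for small $\tau$
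under a particular noise distribution.

\section{Connections to Literature}

{\it The argument of Li and Shkolnik.} The only earlier argument for
\eqref{eq:LS} that we know of is in \cite[Appendix B.3.4]{LS}. Adapting the
analysis of HeteroPCA in \cite{ZCW}, it follows the iterates of an alternating
minimization scheme. It splits the error of each iterate into five terms,
bounds them with two lemmas of \cite{ZCW}, and controls a quadratic recursion
by induction. The passage to $\hat L$ rests on a convergence theorem from
\cite{Beck} and a uniqueness theorem from \cite{DRS}. None of these results is
used here.

The error in that argument is the last of its five displayed estimates. For an
iterate $G$, it claims that keeping the $r$ leading eigenvalues and
soft-thresholding all eigenvalues at $\tau$ give matrices within $\tau$ of each
other. Their distance is at least $\lambda_{r+1}(G)-\tau$, so the claim fails
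once $\lambda_{r+1}(G)>2\tau$. One can exclude this by combining Weyl's
inequality with the inductive bound $\norm{G-L}\le(\tau+\eps)/(1-\varrho)$, but
that requires $\eps\le(1-2\varrho)\tau$. This is more restrictive than
$\eps\le\tau$, and it forces $\mu<1/6$.

{\it Borrowed ideas.} In \eqref{eq:kkt}, $Q/\tau$ is a correlation matrix that
annihilates $\hat L$. This is the penalized form of the classical certificate
for MTFA \cite{DRS,Sha,SCPW}, and the rest of Lemma \ref{lmm:kkt} is a standard
monotonicity argument. Using incoherence to gain a factor $\mu$ on the diagonal
is the central idea of \cite{ZCW}, and is also used in \cite{LS}. The constant
$2/\sqrt3$ below is familiar as the norm of $2\times2$ triangular truncation
\cite{ACN}. The step from Theorem \ref{thm:norm} to Theorem \ref{thm:sin} is
the argument of Davis and Kahan \cite{DK}. Finally, a penalty that dominates
the spectral norm of the noise is the usual hypothesis for Frobenius norm
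bounds under nuclear norm regularization \cite{KLT,ANW}. The condition
$\tau\ge\eps$ itself appears in the oracle inequality of \cite{LS}.

\appendix
\section{Appendix: Proofs}\label{app}

\subsection{Auxiliary Lemmas}

\begin{proof}[Proof of Lemma \ref{lmm:kkt}]
The objective in \eqref{eq:reduced} is convex, and the trace term makes its
sublevel sets bounded, so a minimizer exists. Its gradient at $\hat L$ is $Q$.
On the positive semi-definite cone, the first order condition reads $Q\succeq0$
and $\langle Q,\hat L\rangle=0$, which is equivalent to \eqref{eq:kkt}.

Let $(\hat L',Q')$ satisfy \eqref{eq:kkt} for an input $\hat\Sigma'$. Then
$\langle Q-Q',\hat L-\hat L'\rangle
=-\langle Q,\hat L'\rangle-\langle Q',\hat L\rangle\le0$.
As $Q-Q'$ has zero diagonal,
\[
\norm{Q-Q'}_F^2
=\langle Q-Q',(\hat L-\hat L')-(\hat\Sigma-\hat\Sigma')\rangle
\le\norm{Q-Q'}_F\norm{\hat\Sigma-\hat\Sigma'}_F .
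\]
So $Q$, and with it $\poff(\hat L)$, is determined by $\hat\Sigma$ and depends
continuously on it. The same then holds for the diagonal of $\hat L$, because
$Q\hat L=0$ gives $\tau\hat L_{ii}=-\sum_{j\ne i}Q_{ij}\hat L_{ji}$.
\end{proof}

In the next lemma, $\eps$ may be any upper bound on $\norm{\poff(W)}$, with
$\gamma$ given by \eqref{eq:gamma}, and $L$ may be any positive semi-definite
matrix with $\col(L)\subseteq\col(U)$.

\begin{lmm}\label{lmm:key}
Put $H=\hat L-L$, $u=\mu\norm H$ and $\sigma=\max(\tau,\eps)$. If $u\le4\sigma$,
then
\[
\norm H\le\tfrac{2}{\sqrt3}\,\gamma\beta,\qquad\text{where }\ \beta:=\tau+\eps+2u .
\]
\end{lmm}

\begin{proof}
Let $E=\poff(W)$ and $N=H-Q$. By the definition of $Q$,
\[
\poff(N)=E,\qquad N_{ii}=H_{ii}-\tau,\qquad Q_{ii}=\tau .
\]
Note that $y^\top Hy\le0$ for $y\in\nul(\hat L)$ and $y^\top Hy\ge0$ for
$y\in\nul(L)$.

{\it Step 1: $\norm H\le\frac2{\sqrt3}\norm N$.}
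Write a unit vector as $v=v_1+v_2$ with $v_1\in\col(\hat L)$ and
$v_2\in\nul(\hat L)$. Since $v_2^\top Hv_2\le0$ and $Qv_1=0$,
\[
v^\top Hv\le v_1^\top H(v_1+2v_2)=v_1^\top N(v_1+2v_2)
\le\norm N\,\norm{v_1}\sqrt{4-3\norm{v_1}^2}\le\tfrac2{\sqrt3}\norm N .
\]
In the other direction, $H=N+Q\succeq-\norm N I$. It remains to prove
$\norm N\le\gamma\beta$.

{\it Step 2: the diagonal of $N$ from below.}
Write $e_i=x+y$ with $x=UU^\top e_i$. Then $\norm x\le\mu$,
$\norm{x+2y}\le2$ and $Ly=0$. Since $y^\top Hy\ge0$,
\begin{equation}\label{eq:lower}
N_{ii}=H_{ii}-\tau\ge x^\top H(x+2y)-\tau\ge-(\tau+2u).
\end{equation}

{\it Step 3: the diagonal of $N$ from above.}
Let $q=Qe_i$. As $\hat Lq=0$ and $Ly=0$, we have $q^\top Hy=0$. Therefore
\[
q^\top Hx=q^\top He_i=q^\top(q+Ee_i+N_{ii}e_i)=\norm q^2+q^\top Ee_i+\tau N_{ii},
\]
and so
\begin{equation}\label{eq:upper}
\tau N_{ii}\le(\eps+u)\norm q-\norm q^2\le\tfrac14(\eps+u)^2 .
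\end{equation}

{\it Conclusion.} The hypothesis $u\le4\sigma$ gives
$(\eps+u)^2\le\sigma(\sigma+6u)$. If $\tau\ge\eps$, then $\sigma=\tau$, and
\eqref{eq:lower} and \eqref{eq:upper} give $|N_{ii}|\le\tau+2u$. Hence
$\norm N\le\beta$, as required.

If $\tau<\eps$, then $\sigma=\eps$ and $(\eps+u)^2\le3\eps\beta$. By
\eqref{eq:lower}, $N\succeq-\beta I$. A leading unit eigenvector $w$ of $Q$
lies in $\col(Q)\subseteq\nul(\hat L)$, so
$\norm Q=w^\top Hw-w^\top Nw\le\beta$. Thus
$\norm q^2=(Q^2)_{ii}\le\beta\tau$, and the first inequality in
\eqref{eq:upper} gives $N_{ii}\le\beta\sqrt{3\eps/\tau}$. Hence
$\norm N\le\beta+\beta\sqrt{3\eps/\tau}\le\gamma\beta$.
\end{proof}

\subsection{Section 1}

\subsubsection{Proof of Proposition \ref{prop:example}}

Let $m=k^2$, let $\one\in\mathbb R^m$ be the vector of ones, and let $J$ be the
$(m+1)\times(m+1)$ matrix of ones. Put $b=\one/k$ and
$z=k^{-1/2}(-m,\one)\in\mathbb R^{m+1}$. Then $\norm b=1$, $Jz=0$ and
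$\norm z^2=k^3+k$. With blocks of sizes $m$ and $m+1$, define
\[
L=\begin{pmatrix}k^3bb^\top&0\\0&0\end{pmatrix},\qquad
W=\begin{pmatrix}0&0\\0&\poff(zz^\top-\tau J)\end{pmatrix},\qquad
D=2k^3I .
\]
Clearly $\mu=1/k$ and $\lambda_r=k^3$. The nonzero block of $W$ is
\[
-(k+\tau)\begin{pmatrix}0&\one^\top\\ \one&0\end{pmatrix}
+\Big(\frac1k-\tau\Big)\begin{pmatrix}0&0\\0&\one\one^\top-I\end{pmatrix}.
\]
Its first row has length $k(k+\tau)\ge k^2$. The two summands have norms at
most $k^2+k$ and $(1-1/k)k^2=k^2-k$. So $k^2\le\eps\le2k^2$, and $\hat\Sigma$
is positive definite.

Set $\tau'=\tau m/(m-1)$, so that $\tau'=\tau+\tau'/m$. Substitution into the
definition of $Q$ shows that
\[
\hat L=\begin{pmatrix}(k^3-\tau')bb^\top&0\\0&zz^\top\end{pmatrix}
\qquad\text{gives}\qquad
Q=\begin{pmatrix}\tau'(I-bb^\top)&0\\0&\tau J\end{pmatrix}.
\]
Both matrices are positive semi-definite and $Q\hat L=0$. By Lemma
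\ref{lmm:kkt}, this $\hat L$ is the unique solution. Since
$\norm z^2>k^3-\tau'$, its leading eigenvector is proportional to $(0,z)$,
which is orthogonal to $U=(b,0)$. \hfill$\square$

\subsection{Section 2}

\subsubsection{Proof of Theorem \ref{thm:norm}}

Keep $\tau,\eps,\gamma,\mu$ fixed. For $t\in[0,1]$, let $\hat L_t$ be the
solution for the input $t\hat\Sigma=tL+tD+tW$, and put
$u(t)=\mu\norm{\hat L_t-tL}$. By Lemma \ref{lmm:kkt}, $u$ is continuous and
$u(0)=0$. If $u(t)=4\sigma$ for some $t$, then Lemma \ref{lmm:key} applies to
that input with $\beta\le10\sigma$, and yields
\[
4\sigma=u(t)\le\frac{2\gamma\mu}{\sqrt3}\cdot10\sigma
\le\frac{20}{3\sqrt3}\,\sigma<4\sigma,
\]
a contradiction. Hence $u(1)<4\sigma$. Lemma \ref{lmm:key} at $t=1$ now gives
$\sqrt3\norm H\le2\gamma(\tau+\eps)+4\gamma\mu\norm H$, which is the claim.
\hfill$\square$

\subsubsection{Proof of Theorem \ref{thm:sin}}

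Let $X=\hat U_\perp^\top U$, and let $\hat\Lambda_\perp$ be the diagonal matrix
of the eigenvalues of $\hat L$ that belong to $\hat U_\perp$. These lie in
$[0,\norm H]$ by Weyl's inequality. From
$X\Lambda=\hat\Lambda_\perp X-\hat U_\perp^\top HU$ we get
\begin{equation}\label{eq:dk}
\lambda_r\norm X\le\norm H\,(1+\norm X).
\end{equation}
Put $a=2\gamma(\tau+\eps)/\lambda_r$. The hypothesis implies
$3\gamma\mu+a<\varrho<1$. So Theorem \ref{thm:norm} applies, and since
$\sqrt3-4\gamma\mu\ge1-3\gamma\mu>0$, it gives
$\norm H/\lambda_r\le a/(1-3\gamma\mu)$. Inserting this in \eqref{eq:dk},
\[
\norm X\le\frac{a}{1-3\gamma\mu-a}\le\frac{a}{1-\varrho}.
\]
\hfill$\square$

\subsection{Section 3}

\subsubsection{Proof of Corollary \ref{cor:stat}}

We always have $\norm X\le1$. On the event $\eps\le\tau$, inequality
\eqref{eq:dk} and Theorem \ref{thm:norm} give
$\lambda_r\norm X\le2\norm H\le8\tau/(\sqrt3-4/3)\le21\tau$. The complementary
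event has probability at most $\delta$. \hfill$\square$

\end{document}
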